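# How Long Can a Gaussian Time Series Remain Markovian under Decimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discarding every other point of an autoregressive series usually destroys its Markov property, but special coefficients can preserve it, possibly at a lower order. We determine, up to a constant factor, how long this can go on for scalar stationary Gaussian series. An AR($p$) series that stays autoregressive through $C\log_2(2p)$ consecutive decimations, with $C$ an absolute constant, has become an interleaving of an odd number of independent AR(1) chains. The logarithm cannot be improved. Consequently, if a stationary Gaussian process with continuous covariance is exactly autoregressive at every step $\tau=2^{-l}$, then either it is an Ornstein-Uhlenbeck process or its order grows at least as a universal positive power of $1/\tau$. The second case occurs even for smooth noise-driven processes. Every autoregressive series other than white noise is sampled from a causal moving average of white noise that has infinitely differentiable paths and is autoregressive at all these steps.

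## I. INTRODUCTION

A model fitted to a sampled trajectory usually predicts the next point from finitely many previous ones. For stationary Gaussian data, this means an autoregressive model of some order $p$, denoted AR($p$). Since the sampling step is chosen by the observer, one would like to know when such a description can be exact at many steps at once.

Ferretti, Chardès, Mora, Walczak and Giardina [1] approach this problem through a Renormalization Group (RG) that decimates the series and rescales time. They find that decimation generates correlations in the noise, and conclude that AR($p$) models with $p\ge2$ are not fixed points. The appearance of a moving average part under subsampling is classical [2,3]. For finite-dimensional linear stochastic differential equations, that part has maximal order at every sufficiently small step [4]. A similar loss of the Markov property is familiar for Gaussian random fields [5,6].

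These results leave room for exceptions. Decimation squares the characteristic roots, so opposite roots merge and the order can drop [7]. Their contributions can also cancel, and the moving average part can vanish. The recent analysis of subsampled autoregressions in [8] excludes such mergers by assumption. They matter as soon as the hidden system is infinite-dimensional, or the number of delays is allowed to depend on the step. Fixed points of related maps on rational functions are classified in [9], but this does not tell us how long an orbit can stay autoregressive.

In this paper we ask how many consecutive decimations a finite Markov order can survive, with no genericity assumption. Apart from orbits that end in one explicit family, the maximum is of order $\log p$. We deduce a gap in continuous time: an exact Markov order defined at all dyadic steps is either 1 or grows as a power of the sampling rate. We then construct smooth noise-driven processes that have such exact descriptions. Throughout, processes are real, scalar, centered, stationary and Gaussian, and decimation is by a factor of two.

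Sec. II introduces the map, states the logarithmic bound and identifies the autoregressive fixed points. Sec. III treats continuous-time processes, and Sec. IV discusses what remains open. The longer proofs are in the Appendices.

## II. AUTOREGRESSIVE PROCESSES UNDER DECIMATION

### A. The RG map

We call *symbol* of order $p$ a Laurent polynomial

$$P(z)=\sum_{k=-p}^{p}c_kz^k,\qquad c_{-k}=c_k\in\mathbb R,\quad c_p\neq0,$$

that is strictly positive on $|z|=1$. By the Fejér-Riesz factorization, the stationary AR($p$) series with nonzero noise are exactly those with covariance

$$\mathbb E[X_0X_n]=\int_{-\pi}^{\pi}\frac{e^{in\theta}}{P(e^{i\theta})}\,\frac{d\theta}{2\pi}\tag{1}$$

for a symbol $P$ of order $p$. The degree of a Laurent polynomial will mean its largest exponent.

The decimated series $\{X_{2n}\}$ has spectral density $1/\mathcal RP$, where

$$\frac1{(\mathcal RP)(z^2)}=\frac12\left[\frac1{P(z)}+\frac1{P(-z)}\right].\tag{2}$$

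Write $P=A+B$, with $A$ even and $B$ odd in $z$. On the unit circle $A$ is positive and $B$ is real. Eq. (2) becomes

$$(\mathcal RP)(z^2)=\frac{P(z)P(-z)}{A(z)}=A-\frac{B^2}{A}.\tag{3}$$

This is the Schur complement used in cyclic reduction [10]. The decimated series is autoregressive precisely when $A$ divides $B^2$. Its order $p'$ then satisfies

$$\deg A=2(p-p'),\qquad p/2\le p'\le p.\tag{4}$$

The rescaling of time that completes the RG step does not change these orders.

### B. Simple cases

Take an AR(2) model with both coefficients nonzero, such as the Euler discretization of a damped oscillator at a small step. Here $B^2=c_1^2(z+z^{-1})^2$ is nonzero and has all its roots on the unit circle. The roots of $A$ lie off the circle, so the Markov property is lost at once.

On the other hand, every symbol with constant $A$ survives one step. So does every symbol of the form $Q(z^2)$, whose image is $Q(z)$.

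Some symbols survive forever. We call *elementary* those of the form

$$P(z)=c_0+c_m(z^m+z^{-m}),\qquad m\text{ odd},\tag{5}$$

where $c_m=0$ (white noise) is allowed. They describe $X_n=\psi X_{n-m}+\mu\epsilon_n$, that is, $m$ independent AR(1) chains read in turn. By Eq. (3), the image of an elementary symbol is elementary, with the same $m$.

### C. Long orbits and fixed points

Our main result is that every long autoregressive orbit ends in this family.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $P$ be a symbol of order $p\ge1$. If $\mathcal RP,\dots,\mathcal R^LP$ are all symbols and $L\ge C\log_2(2p)$, then $\mathcal R^LP$ is elementary.*

The logarithm is necessary. If $Q$ is the AR(2) symbol above, then $Q(z^{2^k})$ has order $2^{k+1}$, survives $k$ steps without becoming elementary, and fails at the next one.

The proof has two parts. The order can lose a fixed fraction of its value only $O(\log p)$ times, so a long orbit contains three consecutive steps over which it barely changes. In App. A we show that the exponents of the symbol must then cluster near zero and near its two extreme degrees. In App. B we show that this shape persists, and that the width of the clusters is at least halved every two steps. Width zero is Eq. (5).

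Theorem 1 identifies the stationary autoregressive fixed points. These are the families of symbols $P_\tau$ of bounded order with $\mathcal RP_\tau=P_{2\tau}$. Since $P_\tau=\mathcal R^LP_{\tau/2^L}$ for every $L$, each $P_\tau$ is elementary. Conversely,

$$X_n=e^{-\eta\tau}X_{n-m}+\sqrt{1-e^{-2\eta\tau}}\;\epsilon_n$$

is a fixed point for every odd $m$ and every $\eta>0$. For $m\ge3$ these are exceptions to the selection rule of [1], because the moving average terms permitted by that count vanish. They are not samples of a continuous process, since neighboring points are independent however small $\tau$ is.

## III. GENERALIZATION TO STEP-DEPENDENT ORDERS

### A. A gap in the growth of the order

We now start from a continuous-time process $x(t)$ and let the order vary with the step.

**Theorem 2.** *Let $x(t)$ have a continuous covariance. Suppose that, for every $l\ge0$, the series $\{x(n2^{-l})\}$ is autoregressive, of order $p_l$. Then either $x$ is an Ornstein-Uhlenbeck process, or there is $c>0$ such that*

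$$c\,2^{\alpha l}\le p_l\le p_0\,2^l\qquad\text{for all large }l,$$

*where $\alpha=1/C>0$ does not depend on the process.*

*Proof.* Let $Q_l$ be the symbol at step $2^{-l}$, so that $\mathcal RQ_{l+1}=Q_l$. The upper bound follows from Eq. (4). If some $Q_{l_0}$ is not elementary, Theorem 1 applied to $Q_l$ gives $l-l_0<C\log_2(2p_l)$ for $l\ge l_0$. This is the lower bound.

Otherwise every $Q_l$ is elementary. By continuity, the correlation $\psi_l$ between neighboring samples is positive for large $l$, which forces $m=1$ in Eq. (5). The correlation at time $n2^{-l}$ is then $\psi_l^{|n|}$, with $\psi_l=\psi_{l+1}^2<1$. Hence it equals $e^{-\eta|t|}$, for some $\eta>0$, at all dyadic times and therefore at all times. ∎

In particular, no such process has unbounded exact orders that grow only as a power of $\log(1/\tau)$. No assumption on the number of hidden variables is involved.

### B. Exact Markov description of smooth processes

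A simple example of the second case is $x(t)=\beta x(t-1)+y(t)$, with $0<|\beta|<1$ and $y$ an Ornstein-Uhlenbeck process. It has $p_l=2^l+1$, but it has no velocity. One might suspect that a hidden velocity always produces a moving average part at small steps, as it does for the damped oscillator. This is not so.

**Theorem 3.** *Every AR($p$) series with $p\ge1$ has the law of $\{x(n)\}$ for a process*

$$x(t)=\int_{-\infty}^tk(t-s)\,dW(s),\qquad k\in L^2(0,\infty),$$

*with infinitely differentiable paths, such that $\{x(n2^{-l})\}$ is autoregressive for every $l\ge0$. The orders satisfy $2^{l-1}\le p_l\le p\,2^l$.*

Thus, at every dyadic step, a delay vector spanning a time of at most $p$ is an exact Markov chain. The process cannot come from a finite-dimensional linear system, whose sampled spectra have a bounded number of poles.

The construction runs the RG backwards. Suppose that $Q(z^2)=K(z^2)H(z)H(-z)$ for symbols $K$ and $H$, and define the symbol

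$$P(z)=K(z^2)\,H(z)\,\frac{H(z)+H(-z)}2.\tag{6}$$

Then

$$\frac1{P(z)}=\frac{2M(z)}{Q(z^2)},\qquad M(z)=\frac{H(-z)}{H(z)+H(-z)}.\tag{7}$$

Since $M(z)+M(-z)=1$, Eq. (2) gives $\mathcal RP=Q$. The last factor in Eq. (6) supplies new poles that cancel under decimation.

The function $M$ is a rational half-band filter, of the kind used for recursive wavelets by Herley and Vetterli [11]. In App. C we choose increasingly selective low-pass filters, as in nonstationary subdivision schemes [12]. The additional constraint here is that $H$ must be built from the roots of the current symbol.

## IV. CONCLUSION

A finite Markov order $p$ can survive a number of decimations proportional to $\log p$, and no more unless the series becomes an interleaving of AR(1) chains. In continuous time, this separates the Ornstein-Uhlenbeck process from every other process with continuous covariance that is autoregressive at all dyadic steps. The others can be infinitely smooth, but they need a number of delays that grows as a power of the sampling rate.

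We have not determined the best power. Our constant $C$ is large, whereas the examples of Sec. III have $p_l$ of order $2^l$. We do not know whether the memory time $p_l2^{-l}$, which is nonincreasing by Eq. (4), can tend to zero for a process other than Ornstein-Uhlenbeck. Vector-valued series and other decimation factors are also not covered.

## APPENDIX A

This Appendix describes the symbols whose order decreases slowly. Along an orbit we write $P_j=\mathcal R^jP=A_j+B_j$, with order $p_j$. Let $U_j$ be the part of $B_j$ with positive exponents. With the notation $f^*(z)=f(1/z)$, we have $B_j=U_j+U_j^*$. Set

$$N_j=U_jU_j^*,\qquad d_j=\deg A_j,\qquad n_j=\deg N_j,\qquad w_j=\max(2d_j,n_j),$$

with $n_j=0$ if $U_j=0$. Thus $n_j$ is the *span* of $U_j$, the difference between its largest and smallest exponents. The *width* $w_j$ vanishes exactly when $P_j$ is elementary.

**Lemma 1.** *There is an absolute constant $C_1\ge4$ with the following property. Let $P_0,\dots,P_3$ be symbols, put $\delta=p_0-p_3$, and suppose that $p_0>C_1\delta$. Then $p_0$ is odd, $A_0(iz)=A_0(z)$, all exponents of $U_0$ are congruent to $p_0$ modulo 4, and $w_0\le4\delta$.*

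### Small functions

The height $\operatorname{ht}f$ of a rational function is its number of poles on the Riemann sphere, counted with multiplicity. It is subadditive under sums and products, and invariant under $f\mapsto1/f$. In this Appendix a prime denotes $z\,d/dz$, so that $\operatorname{ht}f'\le2\operatorname{ht}f$.

We call $f$ *small* if $\operatorname{ht}f=O(\delta)$. Only a fixed number of operations is performed below. All implied constants are therefore absolute, and $C_1$ is chosen after them.

We use the following observation. If $\xi^k+f_{k-1}\xi^{k-1}+\dots+f_0=0$, then at each pole of $\xi$ some $f_i$ has a pole of at least the same order. Hence

$$\operatorname{ht}\xi\le\sum_i\operatorname{ht}f_i.\tag{A1}$$

### Two quadratic identities

Put

$$a=A_0(z),\quad\tilde a=A_0(iz),\quad b=B_0(z),\quad\tilde b=B_0(iz),$$

$$a_1=A_1(z^2),\quad\tilde a_1=A_1(iz^2),\quad b_1=B_1(z^2),\quad\tilde b_1=B_1(iz^2).$$

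Add Eq. (3) for $P_0$ at $z$ and at $iz$. Do the same for $P_1$ at $z^2$ and at $iz^2$. This gives

$$\frac{b^2}a+\frac{\tilde b^2}{\tilde a}=r:=a+\tilde a-2a_1,\tag{A2}$$

$$\frac{b_1^2}{a_1}+\frac{\tilde b_1^2}{\tilde a_1}=r_1:=a_1+\tilde a_1-2A_2(z^4).\tag{A3}$$

By Eq. (4), the Laurent polynomials $a,\tilde a,a_1,\tilde a_1,r,r_1$ are small.

Since $d_0\le2\delta<p_0$, the order $p_0$ is odd and $\deg b=p_0$. Define $\xi=b^2/a$ and $e=a-a_1$. Eq. (3) gives

$$b_1=e-\xi.\tag{A4}$$

Both $\xi$ and $b_1$ have height at least $4p_0-O(\delta)$, so they are nonzero when $C_1$ is large. On the unit circle, all terms on the left of Eqs. (A2) and (A3) are nonnegative. It follows that $r\ne0$ and $r_1\ne0$.

### Differentiating the identities

We now adapt the differentiation argument for polynomial Pell equations, which goes back to Abel [13]. See [14] for height bounds of this type.

Let $F=b^2/(ar)$ and $G=\tilde b^2/(\tilde ar)$, so that $F+G=1$. For large $C_1$, the function $F$ is not constant. Consider

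$$s=\frac{(F')^2}{FG}=-\frac{F'}F\,\frac{G'}G.$$

The second expression shows that $s$ has at most double poles, and none at $0$ or $\infty$. Away from the roots of $a\tilde ar$, the functions $F$ and $G$ are holomorphic, have no common zero, and vanish only to even order. The first expression, with $G'=-F'$, shows that $s$ is regular there. Thus $s$ is small.

The function $\kappa=F'/(b\tilde b)$ satisfies $\kappa^2=s/(a\tilde ar^2)$, so it is small and nonzero. The relation $F'=\kappa b\tilde b$ has two consequences:

$$\xi'=\frac{r'}r\,\xi+r\kappa\,b\tilde b,\qquad\tilde b=\frac1{\kappa ar}\left[2b'-\frac{(ar)'}{ar}\,b\right].\tag{A5}$$

The same argument applies to Eq. (A3). It gives $\tilde b_1=ub_1+vb_1'$, with $u,v$ small and $v\neq0$. Inserting Eq. (A4) and the first relation in (A5), we obtain

$$\tilde b_1=\ell(\xi)+g\,b\tilde b.\tag{A6}$$

Here $g=-vr\kappa$ is small and nonzero, and $\ell$ is a polynomial of degree at most one with small coefficients.

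### Compatibility of the identities

Eqs. (A2)–(A4) give

$$(b\tilde b)^2=a\tilde a\,\xi(r-\xi),\qquad\tilde b_1^2=\tilde a_1\left[r_1-\frac{(e-\xi)^2}{a_1}\right].$$

For an indeterminate $t$, set

$$q(t)=\tilde a_1\left[r_1-\frac{(e-t)^2}{a_1}\right]-\ell(t)^2-g^2a\tilde a\,t(r-t).$$

Squaring Eq. (A6) yields $q(\xi)=2g\,\ell(\xi)\,b\tilde b$. Therefore $t=\xi$ solves

$$q(t)^2=4g^2a\tilde a\,\ell(t)^2\,t(r-t).\tag{A7}$$

This equation has degree at most four and small coefficients. If it were nontrivial, Eq. (A1) would give $p_0=O(\delta)$. For large $C_1$ it therefore holds identically in $t$.

If $\ell\ne0$, the right side of Eq. (A7) vanishes to odd order at $t=0$, which is impossible for a square. So $\ell=0$ and $q=0$. The monic quadratics $(t-e)^2-a_1r_1$ and $t(t-r)$ are then equal, and $2e=r$. By the definitions of $e$ and $r$, this says that $a=\tilde a$.

Finally, let $V$ be the part of $B_0$ with exponents congruent to $p_0$ modulo 4. Then $b=V+V^*$ and $\tilde b=i^{p_0}(V-V^*)$, so Eq. (A2) reads

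$$4VV^*=2a(a-a_1).$$

By Eq. (4), the span of $V$ is at most $d_0+\max(d_0,2d_1)\le4\delta$. Its largest exponent is $p_0>4\delta$, so all its exponents are positive and $V=U_0$. Since also $2d_0\le4\delta$, Lemma 1 follows. ∎

## APPENDIX B

Here we follow the orbit of a symbol of small width and complete the proof of Theorem 1.

### Small width prevents a large loss of order

**Lemma 2.** *If $P_0,\dots,P_4$ are symbols, then $p_0-p_4\le30w_0$.*

*Proof.* We drop the index 0. If $U=0$, then $w=2p$ and there is nothing to prove. Otherwise write $U=z^hV$, where $h\ge1$ and $V$ is a polynomial of degree $n$ with $V(0)\ne0$.

Let $\omega\neq1$ be a 16th root of unity. We first bound the number of common roots of $P(z)$ and $P(\omega z)$. Up to a factor $z^h$, they are obtained by setting $t=z^h$ in

$$Vt^2+At+V^*\qquad\text{and}\qquad V_\omega t^2+A_\omega t+W_\omega,$$

where $V_\omega=\omega^hV(\omega z)$, $A_\omega=A(\omega z)$ and $W_\omega=\omega^{-h}V^*(\omega z)$. The resultant of these quadratics in $t$ is

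$$D=(VW_\omega-V^*V_\omega)^2-(VA_\omega-AV_\omega)(AW_\omega-V^*A_\omega).$$

It belongs to the ideal they generate, so the greatest common divisor of $P(z)$ and $P(\omega z)$ divides $D$. The exponents of $D$ lie in $[-2w,2w]$.

We claim that $D\ne0$. On the unit circle, with $\rho=U(\omega z)/U(z)$, we have

$$D=N\left[(A_\omega-A\operatorname{Re}\rho)^2+(A^2-4N)(\operatorname{Im}\rho)^2\right].\tag{B1}$$

The image of the closed unit disk under $U$ is compact and contains a neighborhood of $U(0)=0$. By the open mapping theorem, its most negative real point is $U(z_0)$ for some $|z_0|=1$. At that point $P=A-2|U|>0$. Hence $A^2>4N>0$ on an arc around $z_0$.

If $D=0$, Eq. (B1) forces $\rho=A_\omega/A$ on this arc. The rational function $U/A$ is then invariant under $z\mapsto\omega z$. This is impossible, because $U/A$ is odd and nonzero while $-1$ is a power of $\omega$. Thus $P(z)$ and $P(\omega z)$ share at most $4w$ nonzero roots, counted with multiplicity.

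Call a root $\zeta$ of $P$ *dominant* if its multiplicity exceeds that of $\omega\zeta$ for all 15 choices of $\omega$. A root that is not dominant appears with its full multiplicity in one of the 15 greatest common divisors. The dominant roots therefore have total multiplicity at least $2p-60w$. Iterating Eq. (2) gives

$$\frac1{P_4(z^{16})}=\frac1{16}\sum_{\omega^{16}=1}\frac1{P(\omega z)}.$$

For each dominant $\zeta$, it follows that $\zeta^{16}$ is a root of $P_4$ of the same multiplicity. Distinct dominant roots have distinct 16th powers, so $2p_4\ge2p-60w$. ∎

### Contraction of the width

Put $\Lambda=30C_1+151$.

**Lemma 3.** *If $P_0,\dots,P_5$ are symbols and $p_0>2\Lambda w_0$, then $w_2\le w_0/2$ and $p_2>2\Lambda w_2$.*

*Proof.* We first study one step, assuming only that $P_0,\dots,P_4$ are symbols and $p_0>\Lambda w_0$. By Lemma 2, $p_0-p_4\le30w_0$. Lemma 1 therefore applies both to $P_0$ and to $P_1$, and gives $w_1\le120w_0$.

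Under $z\mapsto iz$, the functions $A_0$ and $N_0$ are invariant, while $U_0^2$ and $(U_0^*)^2$ change sign. Separating the two parities in Eq. (3) gives

$$A_1(z^2)=A_0-\frac{2N_0}{A_0},\qquad A_0\,B_1(z^2)=-U_0^2-(U_0^*)^2.\tag{B2}$$

The smallest exponent of $A_0U_1(z^2)$ is $2(p_1-n_1)-d_0$, which is positive because $p_0>151w_0$. Keeping positive exponents in the second identity, we find $A_0U_1(z^2)=-U_0^2$. Comparing spans here, and degrees in the first identity, gives

$$n_1=n_0-d_0,\qquad2d_1\le\max(d_0,\,n_0-d_0),$$

with equality in the second relation if $n_0\ne2d_0$. There are two cases:

1. If $n_0\le2d_0$, then $w_0=2d_0$ and $w_1\le d_0=w_0/2$.
2. If $n_0>2d_0$, then $w_1=n_1=2d_1\le w_0$, and $P_1$ falls under the first case.

Now assume the hypotheses of the lemma. We have $p_1\ge p_0/2>\Lambda w_0\ge\Lambda w_1$, so the one-step argument also applies to $P_1$. In either case $w_2\le w_0/2$. Moreover,

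$$p_2\ge p_0-30w_0\ge p_0/2>\Lambda w_0\ge2\Lambda w_2.\qquad∎$$

### Proof of Theorem 1

Set $K_0=8\Lambda$ and $C=3K_0+5$. Call an index $j\in\{0,3,6,\dots\}$ *slow* if $p_j>K_0(p_j-p_{j+3})$.

By Eq. (4), the orders never reach zero. If none of the first $k$ indices is slow, then $1\le p_{3k}\le p\,e^{-k/K_0}$. Hence there is a slow index $j\le3K_0\ln p$. At this index, Lemma 1 gives

$$w_j\le4(p_j-p_{j+3})<\frac{p_j}{2\Lambda}.$$

We can now apply Lemma 3 repeatedly. After $k=\lceil\log_2p\rceil$ applications we have $w_{j+2k}\le2^{-k}w_j<1$, so $P_{j+2k}$ is elementary. The argument uses symbols only up to the index

$$j+2k+3\le3K_0\ln p+2\log_2p+5\le L.$$

Elementary symbols remain elementary, so $P_L$ is elementary. ∎

## APPENDIX C

This Appendix proves Theorem 3. Starting from the given symbol $Q_0$, we construct symbols $Q_l$ with $\mathcal RQ_{l+1}=Q_l$ and pass to the limit.

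### Choice of the filters

Each symbol is a positive multiple of $\prod_\lambda(1-\lambda z)(1-\lambda/z)$. The product runs over its roots in the unit disk, which form a multiset closed under conjugation. Let $r_0>0$ be their smallest modulus for $Q_0$. Call a root *admissible* if $r_0\le|\lambda|<1$ and $\operatorname{Re}\lambda\ge0$.

At level $l$, select $h_l$ admissible roots of $Q_l$, closed under conjugation. We take $h_l=0$ for $l<10$, and $h_l\in\{l^2,l^2+1\}$ for $l\ge10$. Let $\mu$ run over their principal square roots, and put

$$H_l(z)=\prod_\mu(1-\mu z)(1-\mu/z).$$

This is a symbol, and $H_l(z)H_l(-z)$ is the factor of $Q_l(z^2)$ given by the selected roots. Define $Q_{l+1}$ by Eq. (6).

We check by induction that the selection is possible. Let $\nu_l$ count the roots of $Q_l$ with $r_0\le|\lambda|<1$. An unselected root passes both of its square roots to $Q_{l+1}$, and a selected root passes the principal one. Hence $\nu_{l+1}\ge2\nu_l-h_l$, and $Q_{l+1}$ has at least $\nu_l$ admissible roots. Since $\nu_0\ge1$,

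$$2^{-l}\nu_l\ge1-\sum_{j\ge10}(j^2+1)2^{-j-1}>\frac12.$$

For $l\ge10$ there are thus at least $2^{l-2}\ge l^2+1$ admissible roots. Taking real roots singly and the others in conjugate pairs, we reach $l^2$ or $l^2+1$. The same estimate and Eq. (4) give $2^{l-1}\le p_l\le p\,2^l$.

### Estimates on the filters

Every selected $\mu$ has $\operatorname{Re}\mu\ge c_*:=\sqrt{r_0/2}$. For $z=e^{i\theta}$ with $\cos\theta\ge0$,

$$\frac{H_l(z)}{H_l(-z)}=\prod_\mu\frac{|z-\mu|^2}{|z+\bar\mu|^2}=\prod_\mu\left[1-\frac{4\cos\theta\,\operatorname{Re}\mu}{|z+\bar\mu|^2}\right]\le e^{-c_*h_l\cos\theta}.$$

Let $M_l(\theta)\in(0,1)$ be the filter of Eq. (7) at $z=e^{i\theta}$. The last bound implies

$$|\ln M_l(\theta)|\le e^{-c_*h_l/2}\quad\text{if }\cos\theta\ge\tfrac12,\tag{C1}$$

$$M_l(\theta)\le e^{-c_*h_l/2}\quad\text{if }\cos\theta\le-\tfrac12.\tag{C2}$$

On the unit circle $H_l\le4^{h_l}$, and $\ln H_l$ has mean zero by Jensen's formula. Therefore

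$$\int_{-\pi}^{\pi}|\ln M_l(\theta)|\,\frac{d\theta}{2\pi}\le(2h_l+1)\ln2.\tag{C3}$$

### The continuum limit

By Eq. (7),

$$S_l(\omega):=\frac{2^{-l}}{Q_l(e^{i\omega/2^l})}=\frac1{Q_0(e^{i\omega})}\prod_{j=0}^{l-1}M_j(\omega/2^{j+1}).$$

As $l$ grows, these even functions decrease to a limit $S(\omega)$.

Suppose that $4\pi/3<|\omega|\le\pi2^l$. Choose $j$ with $|\omega|/2^{j+1}\in(2\pi/3,4\pi/3]$. Then $0\le j\le l-1$ and $j=\log_2|\omega|+O(1)$. Applying Eq. (C2) to this one factor gives

$$S_l(\omega)\le C'e^{-c'\ln^2(2+|\omega|)}\qquad\text{for }|\omega|\le\pi2^l,\tag{C4}$$

with positive constants independent of $l$.

Fix a dyadic time $t=n2^{-l_0}$. For every $l\ge l_0$, Eq. (1) and the relation $\mathcal R^{l-l_0}Q_l=Q_{l_0}$ show that

$$\int_{|\omega|\le\pi2^l}e^{i\omega t}S_l(\omega)\,\frac{d\omega}{2\pi}$$

is the covariance at lag $n$ of the series with symbol $Q_{l_0}$. By Eq. (C4) and dominated convergence, it equals $\int_{\mathbb R}e^{i\omega t}S(\omega)\,d\omega/2\pi$. The Gaussian process $x$ with spectral density $S$ therefore has exactly the required dyadic samples.

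By Eq. (C4), all moments of $S$ are finite. So $x$ has mean-square derivatives of all orders and, by Sobolev embedding, a version with infinitely differentiable paths.

It remains to obtain the causal representation. We use the Paley-Wiener criterion [15]: an even, integrable $S\ge0$ with $\int|\ln S|\,(1+\omega^2)^{-1}d\omega<\infty$ equals $|\hat k|^2$ for some real $k\in L^2(0,\infty)$. Since $\ln Q_0$ is bounded on the circle, it suffices to sum over $j$ the integrals

$$I_j=\int_{\mathbb R}\frac{|\ln M_j(\omega/2^{j+1})|}{1+\omega^2}\,d\omega.$$

By Eq. (C1), the range $|\omega|\le2^{j+1}\pi/3$ contributes at most $\pi e^{-c_*h_j/2}$. By periodicity and Eq. (C3), the remaining range contributes at most

$$2^{-j-1}\int_{|\theta|>\pi/3}\frac{|\ln M_j(\theta)|}{\theta^2}\,d\theta=O\!\left(2^{-j}(h_j+1)\right).$$

Both bounds are summable over $j$, which completes the proof. ∎

## REFERENCES

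[1] F. Ferretti, V. Chardès, T. Mora, A. M. Walczak and I. Giardina, *A Renormalization Group Approach to Connect Discrete- and Continuous-Time Descriptions of Gaussian Processes*, arXiv:2101.06482.

[2] L. G. Telser, J. Am. Stat. Assoc. **62**, 484 (1967).

[3] K. R. W. Brewer, J. Econometrics **1**, 133 (1973).

[4] P. J. Brockwell, V. Ferrazzano and C. Klüppelberg, *High frequency sampling of a continuous-time ARMA process*, arXiv:1104.0554.

[5] S. Lakshmanan and H. Derin, in *Markov Random Fields: Theory and Application*, edited by R. Chellappa and A. Jain (Academic Press, 1993).

[6] S. Krishnamachari and R. Chellappa, IEEE Trans. Image Process. **6**, 251 (1997).

[7] D. O. Stram and W. W. S. Wei, J. Time Ser. Anal. **7**, 279 (1986).

[8] M. Mlikota, *Parameter Identification and Inference in Discretely Sampled or Temporally Aggregated Autoregressions*, arXiv:2608.13224.

[9] G. Boros, J. Little, V. Moll, E. Mosteig and R. Stanley, *A map on the space of rational functions*, arXiv:math/0308039.

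[10] D. A. Bini and B. Meini, Numer. Algorithms **51**, 23 (2009).

[11] C. Herley and M. Vetterli, IEEE Trans. Signal Process. **41**, 2536 (1993).

[12] A. Cohen and N. Dyn, SIAM J. Math. Anal. **27**, 1745 (1996).

[13] N. H. Abel, J. Reine Angew. Math. **1**, 185 (1826).

[14] R. C. Mason, *Diophantine Equations over Function Fields* (Cambridge University Press, 1984).

[15] J. L. Doob, *Stochastic Processes* (Wiley, 1953), Chap. XII.
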